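\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PK}{\mathcal{P}_K}
\newcommand{\iid}{\textit{i.i.d.}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Exact non-asymptotic bounds for the distribution of Student's statistic under a kurtosis constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T_n$ be Student's statistic computed from $n$ independent and identically distributed centered observations whose kurtosis is at most $K$. We prove that $\Prob(T_n\ge y)$ is bounded by an explicit binomial tail, interpolated by the incomplete Beta function, whenever $n\ge C_0K(1+y^2)$ for an absolute constant $C_0$. The inequality has no remainder term and needs no regularity of the distribution. A two-point law attains it at each of the values that $T_n$ takes under that law, and is the only extremal law up to scale. This gives the exact size of the one-sided $t$-test over a nonparametric class at those critical values. We deduce a matching lower bound, an Edgeworth-type bound with optimal leading term, and critical values that guarantee a level $\alpha$ once $n$ is of order $K\log(1/\alpha)$. That order cannot be reduced.
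\end{abstract}

\section{Introduction}

Inference on an expectation is most often conducted by comparing Student's statistic with a Gaussian quantile. The justification is asymptotic. For a fixed sample size, the rejection probability depends on the unknown distribution of the data, and some restriction on that distribution is unavoidable \cite{BS}. Derumigny, Girard and Guyonvarch \cite{DGG} propose to bound its kurtosis. From explicit bounds on the distance to the first-order Edgeworth expansion, they study how much the level of a one-sided test can be distorted, and how many observations are needed before such statements become informative. They assume the variance known and leave self-normalized sums open.

In this article, we answer both questions for Student's statistic by identifying the worst distribution. For $K\ge1$, let $\PK$ be the set of laws of the random variables $X$ such that $\E[X]=0$, $0<\E[X^2]<\infty$ and $\E[X^4]\le K\,\E[X^2]^2$. Given $n\ge2$ \iid{} copies of $X$, let
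\[
T_n:=\frac{\sqrt n\,\overline X_n}{\widehat\sigma_n},\qquad
\widehat\sigma_n^2:=\frac1{n-1}\sum_{i=1}^n(X_i-\overline X_n)^2 .
\]
When $\widehat\sigma_n=0$, we set $T_n=+\infty$, $0$ or $-\infty$ according to the sign of $\overline X_n$. Our main result has the form
\begin{equation}\label{eq:intro}
\sup_{P\in\PK}\Prob(T_n\ge y)\le H_{n,K}(y)\qquad\text{for } n\ge C_0K(1+y^2),
\end{equation}
where $H_{n,K}$ interpolates the tail of $T_n$ under the negatively skewed two-point law with kurtosis $K$. Equality holds in \eqref{eq:intro} at the atoms of that tail.

Most of what is known on the distribution of $T_n$ takes the form of an approximation. Berry-Esseen inequalities \cite{BG,Pin11} have an additive error of order $n^{-1/2}$. Moderate deviation theorems \cite{JSW} have a relative error of order $(1+y^3)n^{-1/2}$. One-term Edgeworth expansions \cite{Hall,BP} are more accurate, but they exclude lattice laws, and the worst case turns out to be a lattice law. Two-point laws have long served as test cases for $T_n$; see \cite{Novak}. Confidence intervals with finite-sample validity under a kurtosis bound are built in \cite{DGG25} by enlarging the Gaussian quantile, and are efficient to first order. Intervals under other moment constraints are given in \cite{RM}.

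Exact results are scarcer. Those for self-normalized sums usually rest on symmetry or on a bound on the asymmetry \cite{Efron,Pin07}. The worst-case tail of a single random variable with bounded kurtosis is studied in \cite{LHJG}. The preprint \cite{HowMany} determines the sample size at which valid bounded intervals begin to exist under a kurtosis bound. It uses the same two-point law as we do, through the event that all observations coincide, which corresponds to $y=+\infty$. Closest in spirit, He and Cheng \cite{HC} show that Esseen's asymptotic constant in the Berry-Esseen inequality is valid for all large $n$. Their result concerns the uniform distance for standardized sums. To our knowledge, the exact size of the $t$-test over a class defined by a moment bound was not known at any positive finite critical value.

Table~\ref{tab:summary} collects our results. One limitation should be stated at the outset: the bound $H_{n,K}$ is explicit, but we have not computed a numerical value for $C_0$.

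\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textit{Quantity, over $\PK$} & \textit{Result} & \\
\midrule
Largest value of $\Prob(T_n\ge y)$ & $\le H_{n,K}(y)$, attained at atoms & Theorem~\ref{thm:main}\\[3pt]
Smallest value of $\Prob(T_n>y)$ & $\ge 1-H_{n,K}(-y)$, attained at atoms & Theorem~\ref{thm:main}\\[3pt]
Distance to the Gaussian tail & $\le A_K(y)\varphi(y)/\sqrt n+O(K/n)$ & Corollary~\ref{cor:edge}\\[3pt]
Sample size needed for level $\alpha$ & $\asymp K\log(1/\alpha)$ & Corollary~\ref{cor:test}\\
\bottomrule
\end{tabular}
\caption{Summary of the results. The first two rows require $n\ge C_0K(1+y^2)$. The optimal coefficient $A_K(y)$ is defined in \eqref{eq:AK}.}
\label{tab:summary}
\end{table}

Section~\ref{sec:main} states the bounds and Section~\ref{sec:tests} applies them to one-sided tests. The main proofs are in Appendix~\ref{app:A}. They rely on the estimates of Appendix~\ref{app:B} and on the technical lemmas of Appendix~\ref{app:C}.

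\medskip
\textbf{Additional notation.}
$\Phi$ and $\varphi$ are the standard Gaussian distribution function and density. $I_p(a,b)$ is the Beta$(a,b)$ distribution function evaluated at $p$. We write $a\wedge b$ for the minimum and $a_+$ for the positive part. The letters $c$ and $C$ denote positive absolute constants that may change at each occurrence. Unless stated otherwise, the constants in $O(\cdot)$ and $\asymp$ are absolute as well.

\section{Control of $\Prob(T_n\ge y)$ under a kurtosis bound only}\label{sec:main}

We work under a single assumption.

\begin{assumption}[Moment condition]\label{hyp}
$(X_i)_{i=1,\dots,n}$ are \iid{} with a law $P\in\PK$.
\end{assumption}

To state the theorem, let
\[
p:=\frac12\Big(1+\sqrt{\frac{K-1}{K+3}}\Big),\qquad q:=1-p,\qquad\text{so that } pq=\frac1{K+3}.
\]
Let $P_K$ be the law with mass $p$ at $q$ and mass $q$ at $-p$. It is centered and has kurtosis $K$. Under $P_K$, the number of positive observations is binomial with parameters $(n,p)$, and $T_n$ is an increasing function of that number. We invert this function on the whole line: for $y\in\Rb$, let $\kappa=\kappa(y)\in(0,n)$ be the unique solution of
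\begin{equation}\label{eq:kappa}
y=\sqrt{n-1}\,\frac{\kappa-np}{\sqrt{\kappa(n-\kappa)}},
\qquad\text{and set}\qquad
H_{n,K}(y):=I_p(\kappa,\,n-\kappa+1).
\end{equation}
The function $H_{n,K}$ decreases continuously from $1$ to $p^n$. When $\kappa$ is an integer, it equals $\sum_{j\ge\kappa}\binom nj p^jq^{n-j}$, which is $\Prob(T_n\ge y)$ under $P_K$.

\begin{theorem}[Least favorable distribution for Student's statistic]\label{thm:main}
There is an absolute constant $C_0$ with the following property. If $K\ge1$, $y\in\Rb$, $n\ge C_0K(1+y^2)$ and Assumption~\ref{hyp} holds, then
\begin{equation}\label{eq:main}
1-H_{n,K}(-y)\le\Prob(T_n>y)\le\Prob(T_n\ge y)\le H_{n,K}(y).
\end{equation}
The last inequality is strict unless $P$ is a positive rescaling of $P_K$. In particular, if $\kappa(y)$ is an integer $k$, then
\[
\max_{P\in\PK}\Prob(T_n\ge y)=\sum_{j=k}^n\binom nj p^jq^{n-j}.
\]
If $\kappa(-y)$ is an integer, the first inequality in \eqref{eq:main} is an equality for the reflection of $P_K$.
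\end{theorem}

The theorem is proved in Section~\ref{sec:proofmain}.

\begin{remark}
The admissible values of $y$ extend to a multiple of $\sqrt{n/K}$, where the tail is $e^{-cn/K}$. Since $\Prob(T_n=+\infty)=p^n\ge e^{-4n/(K+3)}$ under $P_K$, the theorem covers all levels that a $t$-test can guarantee, up to a constant factor in the exponent. We do not know whether the upper bound holds for all $n$ and all $y\ge0$.
\end{remark}

\begin{remark}
The theorem does not extend to independent variables with different laws and average kurtosis $K_{4,n}\le K$, in the sense of \cite{DGG}. Take an even number $n/K$ of symmetric signs and let the other variables vanish. Then $K_{4,n}=K$ and $\Prob(T_n\ge0)-1/2\sim\sqrt{K/(2\pi n)}$ as $n\to\infty$. For $K=9$, this contradicts the bound \eqref{eq:edge} below.
\end{remark}

Expanding $H_{n,K}$ turns Theorem~\ref{thm:main} into a bound of Edgeworth type. Let
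\begin{equation}\label{eq:AK}
A_K(y):=\frac{\sqrt{K+3}}2+\frac{\sqrt{K-1}}6\,(2y^2+1).
\end{equation}

\begin{corollary}\label{cor:edge}
Under Assumption~\ref{hyp}, for every $n\ge2$ and $y\in\Rb$,
\begin{equation}\label{eq:edge}
\big|\Prob(T_n\ge y)-(1-\Phi(y))\big|\le\frac{A_K(y)\varphi(y)}{\sqrt n}+\frac{CK}n .
\end{equation}
For fixed $K>1$ and $y$, both $\sup_{P\in\PK}\Prob(T_n\ge y)$ and $H_{n,K}(y)$ are equal to
\[
1-\Phi(y)+A_K(y)\varphi(y)/\sqrt n+O(n^{-1}),
\]
with a constant that depends on $K$ and $y$.
\end{corollary}

The two terms of $A_K$ explain why one law is extremal at every threshold. A standardized law in $\PK$ has skewness at most $\sqrt{K-1}$ in absolute value and, if it is a lattice law, span at most $\sqrt{K+3}$. The law $P_K$ reaches both limits. No expansion with a fixed remainder can prove Theorem~\ref{thm:main}, however, because competing laws may be arbitrarily close to $P_K$. In our proof, every error is proportional to a distance between $P$ and $P_K$.

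\begin{example}
The value $K=9$, recommended in \cite{DGG}, gives $p\approx0.9082$. The one-sided $t$-test with nominal level $5\%$ then has worst-case size $0.05+a/\sqrt n+O(n^{-1})$, where $a\approx0.490$.
\end{example}

\section{Non-asymptotic behavior of Student's one-sided test}\label{sec:tests}

Let $(Y_i)_{i=1,\dots,n}$ be \iid{} with unknown expectation, unknown positive variance and kurtosis at most $K$. We test $H_0:\E[Y_1]\le\theta_0$ with the statistic $T_n$ computed from $X_i:=Y_i-\theta_0$. By monotonicity in $\theta_0$, it is enough to control the rejection probability when $\E[Y_1]=\theta_0$.

\subsection{Computation of critical values and sufficient sample sizes}

For $\alpha>p^n$, let $y_\alpha$ solve $H_{n,K}(y_\alpha)=\alpha$. To compute it, one solves $I_p(\kappa,n-\kappa+1)=\alpha$ in $\kappa$ and substitutes the solution in \eqref{eq:kappa}.

\begin{corollary}\label{cor:test}
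There is an absolute constant $C_1$ such that the following holds for all $K\ge1$ and $\alpha\in(0,1/2]$.
\begin{enumerate}
\item[(i)] If $n\ge C_1K\log(1/\alpha)$, the test that rejects when $T_n\ge y_\alpha$ has size at most $\alpha$. Its size is exactly $\alpha$ when $\alpha$ is a tail probability of the binomial $(n,p)$ law.
\item[(ii)] If $n<\frac14(K+3)\log(1/\alpha)$, no critical value gives a test of size at most $\alpha$.
\end{enumerate}
\end{corollary}

Part (ii) is the obstruction that appears in \cite{HowMany}. Part (i) shows that, beyond a constant multiple of that threshold, a binomial table calibrates the test. Inverting the two one-sided tests yields the confidence interval $[\overline Y_n\pm y_{\alpha/2}\,\widehat\sigma_n/\sqrt n]$, with coverage at least $1-\alpha$ when $n\ge C_1K\log(2/\alpha)$.

\subsection{Distortions of the level and valid p-values}

Taking $y=\Phi^{-1}(1-\alpha)$ in \eqref{eq:main} brackets the true level of the usual test. An additive bound of order $n^{-1/2}$ cannot exclude a zero rejection probability until $n$ is of order $\alpha^{-2}$; this is the lack of information discussed in \cite{DGG}. The lower end of \eqref{eq:main} is positive, and applies as soon as $n\ge CK\log(1/\alpha)$.

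The theorem also provides a p-value. Suppose that $n\ge C_0K$ and let $\overline y:=(n/(C_0K)-1)^{1/2}$. Report $H_{n,K}(T_n\wedge\overline y)$ if $T_n\ge0$, and $1$ otherwise. Under $H_0$, this quantity is at most $\alpha$ with probability at most $\alpha$, for every $\alpha\in(0,1)$.

\begin{thebibliography}{99}
\small
\bibitem{BS} R. R. Bahadur and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \textit{Ann. Math. Statist.} 27, 1115--1122.
\bibitem{BG} V. Bentkus and F. G\"otze (1996). The Berry-Esseen bound for Student's statistic. \textit{Ann. Probab.} 24, 491--503.
\bibitem{BP} M. Bloznelis and H. Putter (2003). Second-order and bootstrap approximation to Student's $t$-statistic. \textit{Theory Probab. Appl.} 47, 300--307.
\bibitem{DGG} A. Derumigny, L. Girard and Y. Guyonvarch (2024). Explicit non-asymptotic bounds for the distance to the first-order Edgeworth expansion. \textit{Sankhya A} 86, 261--336.
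\bibitem{DGG25} A. Derumigny, L. Girard and Y. Guyonvarch (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.
\bibitem{Efron} B. Efron (1969). Student's $t$-test under symmetry conditions. \textit{J. Amer. Statist. Assoc.} 64, 1278--1302.
\bibitem{GV} S. W. Graham and J. D. Vaaler (1981). A class of extremal functions for the Fourier transform. \textit{Trans. Amer. Math. Soc.} 265, 283--302.
\bibitem{Hall} P. Hall (1987). Edgeworth expansion for Student's $t$ statistic under minimal moment conditions. \textit{Ann. Probab.} 15, 920--931.
\bibitem{HC} H. He and G. Cheng (2026). The Berry-Esseen constant conjecture is eventually true. arXiv:2609.06358.
\bibitem{HowMany} \textit{How many observations does a confidence interval need?} Preprint, arXiv:2612.40279.
\bibitem{JSW} B.-Y. Jing, Q.-M. Shao and Q. Wang (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \textit{Ann. Probab.} 31, 2167--2215.
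\bibitem{LHJG} X. Li, A. Han, J. Jiang and J. Gao (2026). The exact worst-case tail probability under bounded kurtosis. arXiv:2607.05226.
\bibitem{Novak} S. Y. Novak. On the T-test. arXiv:2012.14530.
\bibitem{Pin07} I. Pinelis (2007). Exact inequalities for sums of asymmetric random variables, with applications. \textit{Probab. Theory Related Fields} 139, 605--635.
\bibitem{Pin11} I. Pinelis (2011). On the Berry-Esseen bound for the Student statistic. arXiv:1101.3286.
\bibitem{Pra72} H. Prawitz (1972). Limits for a distribution, if the characteristic function is given in a finite domain. \textit{Skand. Aktuarietidskr.}, 138--154.
\bibitem{Pra73} H. Prawitz (1973). Ungleichungen f\"ur den absoluten Betrag einer charakteristischen Funktion. \textit{Skand. Aktuarietidskr.}, 11--16.
\bibitem{RM} A. Ramdas and D. Martinez-Taboada (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.
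\bibitem{Shao} Q.-M. Shao (1997). Self-normalized large deviations. \textit{Ann. Probab.} 25, 285--328.
\end{thebibliography}

\appendix

\section{Proof of the main results}\label{app:A}

\subsection{Outline of the proof of Theorem~\ref{thm:main}}\label{sec:outline}

The starting point is an exponentially tilted form of Prawitz's smoothing inequality \cite{Pra72}. The function $F$ below comes from the majorant of a truncated exponential due to Graham and Vaaler \cite{GV}. It coincides with the indicator at every integer, so nothing is lost under $P_K$. The second lemma writes the incomplete Beta function in the same form. Both are proved in Section~\ref{sec:prooflemmas}.

\begin{lemma}\label{lem:smooth}
Let $0<|\tau|\le1/2$ and write $z=\tau+it$. Let $G(z):=z/(1-e^{-z})$ and $J(t):=(G(z)-G(\tau))/(2\pi i)$. Define
\[
F(u):=\Ind\{\tau<0\}+\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{zu}}{1-e^{-z}}\,dt
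+\frac1\pi\re\int_0^\pi J(t)\big(e^{(z-2\pi i)u}-e^{zu}\big)\,dt .
\]
Then $F(u)\ge\Ind\{u\ge0\}$ for all real $u$, and $F(u)\ge1-C|u|$ for $u<0$.
\end{lemma}

\begin{lemma}\label{lem:beta}
Let $0<\kappa<n$ and $M_0(z):=(q+pe^z)^ne^{-\kappa z}$. With $\tau$ and $z$ as above,
\[
I_p(\kappa,n-\kappa+1)=\Ind\{\tau<0\}+\frac1{2\pi}\int_{-\pi}^{\pi}\frac{M_0(z)}{1-e^{-z}}\,dt+\mathcal R,
\qquad|\mathcal R|\le|\sin\pi\kappa|\,|M_0(\tau+i\pi)| .
\]
\end{lemma}

\textbf{Distance to $P_K$.}
By scale invariance, we assume that $\E[X^2]=\sigma^2:=pq$. The kurtosis bound then reads $\E[X^4]\le\sigma^2(1-3\sigma^2)$. We write $\E_0$ for expectations under $P_K$ and put
\[
d:=p-q,\qquad B:=\sigma\sqrt n,\qquad w(u):=(u-q)(u+p)=u^2+du-\sigma^2 .
\]
Let $\mu:=\E[Xw(X)]=\E[X^3]-\E_0[X^3]$. Expanding the square and using $d^2=1-4\sigma^2$, we get a form of Pearson's inequality:
\begin{equation}\label{eq:pearson}
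\E[w(X)]=0,\qquad\E[w(X)^2]\le2d\mu .
\end{equation}
Since $\mu^2\le\sigma^2\E[w(X)^2]$, the number $\delta:=\mu/\sigma^2$ belongs to $[0,2]$. It vanishes only if $P=P_K$. Note that $n\mu=B^2\delta$.

\medskip
\textbf{Parameters and conventions.}
Let $S:=\sum_iX_i$, $V^2:=\sum_iX_i^2$ and $W:=\sum_iw(X_i)$, so that $V^2=B^2-dS+W$. With $x:=y\sqrt{n/(n-1+y^2)}$, we have $\{T_n\ge y\}\subset\{S\ge xV\}$. We write $H:=H_{n,K}(y)$ and set
\[
\omega:=\frac{1+|x|}B,\qquad\eta:=\delta B\omega^2,\qquad g:=(1+|x|)\,\eta=\delta B^2\omega^3 .
\]
Since $\omega^2\le16K(1+y^2)/n$, it suffices to prove that $\Prob(S\ge xV)\le H$, strictly if $\delta>0$, whenever $\omega$ is below an absolute constant. From now on $\omega$ is that small, and $o(1)$ is a quantity bounded by a function of $\omega$ alone that tends to $0$ with $\omega$. We write $o(a)$ for $o(1)\,a$, also when $a=0$. We often use $B\ge1/\omega$ and $\eta\ge\delta/B$.

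\medskip
\textbf{Linearization.}
Let $s:=\kappa-np$ and $v:=(B^2-ds)^{1/2}$. Equation~\eqref{eq:kappa} gives $s=xv$, hence $v=B(1+O(\omega))$. Put
\[
\beta:=\frac x{2v+dx}=\frac x{\sqrt{4B^2+d^2x^2}},\qquad
\tau_*:=\log\frac{1+s/(np)}{1-s/(nq)} .
\]
Both $2\beta$ and $\tau_*$ equal $(x/B)(1+O(\omega))$, and $|\beta|\le\omega/2$. As in \cite{Shao,JSW}, we use the identity $2vV=V^2+v^2-(V-v)^2$. It gives
\begin{equation}\label{eq:lin}
S-xV=\Big(1+\frac{dx}{2v}\Big)\big(S-s-\beta W+\beta(V-v)^2\big).
\end{equation}
Define $\xi(u):=u-\beta w(u)$, except that $\xi(u):=0$ when $|x|<1$ and $|u|>B$. Let
\[
U:=\sum_{i=1}^n\xi(X_i)-s,\qquad m(z):=\E\big[e^{z\xi(X)}\big],\qquad M(z):=\E\big[e^{zU}\big]=m(z)^ne^{-sz}.
\]
Under $P_K$ we have $\xi(X)=X$. The two transforms then become $m_0(z):=pe^{qz}+qe^{-pz}$ and the function $M_0$ of Lemma~\ref{lem:beta}. On the real line $M_0$ is minimal at $\tau_*$, and we set $N:=M_0(\tau_*)$.

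We call $\tau$ \emph{admissible} if $1/2\le\tau B/x\le2$ when $|x|\ge1$, and if $|\tau|\le2/B$ when $|x|<1$. For such $\tau$ and all real $u$,
\begin{equation}\label{eq:xi}
|\tau|\le2\omega,\qquad\tau\xi(u)\le C,\qquad|\xi(u)-u|\le C\omega(1+u^2).
\end{equation}

\textbf{Decomposition.}
If $x\le-1$, then \eqref{eq:lin} shows that $\{S\ge xV\}\subset\{U\ge0\}$, and we set $\Omega_3=\Omega_4=0$.

Suppose that $x>-1$. Let $\eps_0\in(0,1)$ be the absolute constant fixed in Lemma~\ref{lem:O3}. Let $\mathcal E$ be the event $\{|W|>\eps_0B^2\}$, enlarged by $\{\max_i|X_i|>B\}$ when $|x|<1$. We claim that
\[
\{S\ge xV\}\setminus\mathcal E\subset\{U\ge-\Delta\},\qquad\Delta:=3\omega W^2/B^2 .
\]
Outside $\mathcal E$ we have $U=S-s-\beta W$, so only the case $x>0$, $U<0$ needs an argument. In that case, \eqref{eq:lin} and $V^2-v^2=(1-d\beta)W-dU$ give
\[
|U|\le\beta(V^2-v^2)^2/v^2\le2\beta(W^2+U^2)/v^2 .
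\]
Moreover $S\ge0$, so that $|U|\le s+\beta B^2\le C\omega B^2$ and $2\beta|U|/v^2\le1/2$. Therefore $|U|\le4\beta W^2/v^2\le\Delta$, as claimed. We set
\[
\Omega_3:=\E\big[(\Delta\wedge1)\,\Ind\{-\Delta\le U<0,\ |W|\le\eps_0B^2\}\big],\qquad
\Omega_4:=\Prob(\{S\ge xV\}\cap\mathcal E).
\]

For every $x$, we obtain the rough inequality
\begin{equation}\label{eq:rough}
\Prob(S\ge xV)\le\Prob(U\ge-1)+\Omega_3+\Omega_4 .
\end{equation}
Lemma~\ref{lem:smooth} also yields $\Ind\{U\ge-\Delta\}\le F(U)+C(\Delta\wedge1)\Ind\{-\Delta\le U<0\}$. Together with Lemma~\ref{lem:beta}, it gives, for each admissible $\tau\ne0$,
\begin{equation}\label{eq:fine}
\Prob(S\ge xV)-H\le\Omega_1+\Omega_2+C\Omega_3+\Omega_4,
\end{equation}
where
\[
\Omega_1:=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{M(z)-M_0(z)}{1-e^{-z}}\,dt,\qquad
\Omega_2:=\frac1\pi\re\int_0^\pi J(t)\big(M(z-2\pi i)-M(z)\big)\,dt-\mathcal R .
\]
The term $\Omega_1$ is negative because $P$ is less negatively skewed than $P_K$. The term $\Omega_2$ carries the lattice effect, and $\Omega_3$, $\Omega_4$ are the cost of the linearization. We will see that these three terms cannot offset $\Omega_1$.

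\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

We distinguish two regimes, separated by an absolute constant $g_0\ge1$.

\textbf{We first assume that $g>g_0$.} Since $g\le2\omega(1+|x|)^2$, we have $|x|\ge1$. If $x\ge1$, we insert Lemmas~\ref{lem:O3}, \ref{lem:O4}, \ref{lem:exp} and~\ref{lem:tails} in \eqref{eq:rough} and get
\[
\Prob(S\ge xV)\le\big(Ce^{-g/100}+o(1)\big)N/x,\qquad\text{whereas}\qquad H\ge cN/x .
\]
If $x\le-1$, Lemmas~\ref{lem:exp} and~\ref{lem:tails} give
\[
\Prob(S<xV)\ge\Prob(U<0)\ge ce^{g/100}N/|x|,\qquad\text{whereas}\qquad1-H\le CN/|x| .
\]
None of these constants depends on $g_0$. We fix $g_0$ so large that $\Prob(S\ge xV)<H$ in both cases.

\textbf{We now assume that $g\le g_0$.} We apply \eqref{eq:fine} with the value of $\tau$ provided by Lemma~\ref{lem:O2}. Lemmas~\ref{lem:O1} to~\ref{lem:O4} give
\[
\Prob(S\ge xV)-H\le-(c-o(1))\,N\eta .
\]
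The right-hand side is nonpositive, and it is negative if $\delta>0$.

This proves the upper bound and its strictness. The lower bound follows by replacing $X_i$ with $-X_i$ and $y$ with $-y$. The equality cases were noted after \eqref{eq:kappa}. \qed

\subsection{Proofs of Corollaries~\ref{cor:edge} and~\ref{cor:test}}

\begin{proof}[Proof of Corollary~\ref{cor:edge}]
Suppose first that $n\ge C_0K(1+y^2)$. Letting $\tau\to0$ in Lemma~\ref{lem:beta}, and noting that $|M_0(i\pi)|=d^n\le e^{-2B^2}$, we get
\[
H=\frac12+\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}\frac{m_0(it)^ne^{-it(s-1/2)}}{2i\sin(t/2)}\,dt+O(e^{-2B^2}).
\]
On $[-\pi,\pi]$, we have $1/(2\sin(t/2))=1/t+O(|t|)$ and
\[
m_0(it)^n=e^{-B^2t^2/2}\big(1-dB^2(it)^3/6\big)+O\big((B^2t^4+B^4t^6)e^{-cB^2t^2}\big).
\]
By Fourier inversion, $H=1-\Phi(u)-d(u^2-1)\varphi(u)/(6B)+O(B^{-2})$, where
\[
u:=\frac{s-1/2}B=y-\frac{1+dy^2}{2B}+O\Big(\frac{(1+|y|)^3}{B^2}\Big).
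\]
Since $|u-y|=o(1+|y|)$, a Taylor expansion gives
\begin{equation}\label{eq:Hexp}
H_{n,K}(y)=1-\Phi(y)+\frac{\varphi(y)}B\Big(\frac12+\frac d6(2y^2+1)\Big)+O(B^{-2}).
\end{equation}
As $B^2=n/(K+3)$ and $d^2=(K-1)/(K+3)$, the middle term is $A_K(y)\varphi(y)/\sqrt n$. Thus \eqref{eq:edge} follows from \eqref{eq:main} in the range of the theorem.

If $n<2C_0K$, then \eqref{eq:edge} is trivial. Otherwise, both $1-\Phi$ and $H_{n,K}$ are $O(K/n)$ at the right end of that range, and monotonicity gives \eqref{eq:edge} for the remaining values of $y$, on either side.

Finally, fix $K>1$ and $y$. Let $k:=\lfloor\kappa(y)\rfloor$ and define $p'$ by requiring \eqref{eq:kappa} to hold with $(k,p')$ in place of $(\kappa,p)$. For large $n$, we have $1/2\le p-2/n\le p'\le p$. The corresponding two-point law has kurtosis $K'\le K$, with $K-K'=O(n^{-1})$, and satisfies $\Prob(T_n\ge y)=H_{n,K'}(y)$. We conclude by \eqref{eq:Hexp}.
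\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Let $\overline y$ be the right end of the range of Theorem~\ref{thm:main}. If $C_1$ is large, then $\overline y\ge1$, and \eqref{eq:Hexp} gives $H_{n,K}(-1)>1/2$. Lemmas~\ref{lem:exp}(i) and~\ref{lem:tails} give $H_{n,K}(\overline y)\le Ce^{-cn/K}<\alpha$. Hence $y_\alpha\in[-1,\overline y]$, and (i) follows from the theorem. For (ii), we use $\log(1/p)\le q/p\le4/(K+3)$, so that $\Prob(T_n=+\infty)=p^n>\alpha$ under $P_K$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:smooth} and~\ref{lem:beta}}\label{sec:prooflemmas}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $k_\pm(z):=(1-e^{-z})^{-1}\mp(G(z)-G(\tau))/(2\pi i)$. We have $k_\pm(z\pm2\pi i)=\mp(G(z)-G(\tau))/(2\pi i)$ and $k_-(\overline z)=\overline{k_+(z)}$. It follows that
\[
F(u)=\Ind\{\tau<0\}+\frac1{2\pi i}\int_\tau^{\tau+2\pi i}k_+(z)e^{zu}\,dz+\frac1{2\pi i}\int_{\tau-2\pi i}^{\tau}k_-(z)e^{zu}\,dz .
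\]
In the strip $0\le\pm\im z\le2\pi$, the function $k_\pm$ is $O(|z|)$ at infinity. Its only singularity there is the pole at $0$ of the common term $(1-e^{-z})^{-1}$, with residue $1$. We move both segments to $\re z=+\infty$ if $u<0$, and to $\re z=-\infty$ if $u>0$. Collecting the residue and the integrals along $\im z\in\{0,\pm2\pi\}$, we find
\[
F(u)-\Ind\{u>0\}=\frac{\sin^2\pi u}{\pi^2}\times
\begin{cases}
\int_\tau^{\infty}(G(r)-G(\tau))e^{ru}\,dr,&u<0,\\[3pt]
\int_{-\infty}^{\tau}(G(\tau)-G(r))e^{ru}\,dr,&u>0.
\end{cases}
\]
Both integrals are positive because $G$ increases on $\Rb$, and $F(0)\ge1$ by continuity. For $u<0$, the inequality $G(r)\ge r$ gives
\[
F(u)\ge\Big(\frac{\sin\pi u}{\pi u}\Big)^2e^{\tau u}\big(1-(G(\tau)-\tau)|u|\big).
\]
This is at least $1-C|u|$ on $[-1,0)$. For $u<-1$ the claim follows from $F\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
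Let $h(r):=(q-pr)^nr^{-\kappa}$, and suppose first that $0<\kappa<1$. In the integral, substitute $\zeta=e^z$ and contract the circle onto the negative axis. The first two terms on the right-hand side then add up to
\[
1-\frac{\sin\pi\kappa}\pi\int_0^{e^\tau}\frac{h(r)}{1+r}\,dr .
\]
With $q/p$ in place of $e^\tau$, this expression equals $1$ at $p=1$, and its derivative in $p$ is $n!\,p^{\kappa-1}q^{n-\kappa}/(\Gamma(\kappa)\Gamma(n+1-\kappa))$. It is therefore $I_p(\kappa,n-\kappa+1)$. This proves the formula with
\[
\mathcal R=\frac{\sin\pi\kappa}\pi\int_{q/p}^{e^\tau}\frac{h(r)}{1+r}\,dr ,
\]
and analytic continuation extends it to $0<\kappa<n$. The function $|h|$ decreases on $(0,q/p)$ and increases on $(q/p,\infty)$. On the interval of integration, whose length is at most $2$, it is thus bounded by $|h(e^\tau)|=|M_0(\tau+i\pi)|$.
\end{proof}

\section{Control of $(\Omega_\ell)_{\ell=1}^4$}\label{app:B}

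In Sections~\ref{sec:O1} and~\ref{sec:O2}, we assume that $g\le g_0$, and constants may depend on the absolute constant $g_0$. We put $t_0:=B^{-3/4}$ and choose $\eps\in[B^{-5/3},2B^{-5/3}]$ different from $|\tau_*|$. We take $\tau=\tau_*\pm\eps$, which is admissible and nonzero for both signs.

Since $\eta=g/(B\omega)$ and $\eta\le2B\omega^2$, we have $\eta^3\le2g_0^2/B$. Lemma~\ref{lem:exp} then gives $D(\tau)=O(1)$ and, for $|t|\le t_0$,
\begin{equation}\label{eq:central}
M_0(z)=Ne^{-B_*^2t^2/2}(1+o(1)),\qquad|D(z)-D(\tau)|\le C(\eta B|t|+B^2|t|^3)=o(1).
\end{equation}
In particular, $M(\tau)\asymp M_0(\tau)\asymp N$. We also use $|a^n-b^n|\le n|a-b|\max(|a|,|b|)^{n-1}$ and Lemma~\ref{lem:m}(i),(ii). For $t_0\le|t|\le\pi$, they give
\begin{equation}\label{eq:outer}
|M(z)|+|M_0(z)|\le CNe^{-c\sqrt B},\qquad|M(z)-M_0(z)|\le CNB^2\delta e^{-c\sqrt B}.
\end{equation}

\subsection{Control of the term $\Omega_1$}\label{sec:O1}

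\begin{lemma}\label{lem:O1}
For both choices of $\tau$, we have $\Omega_1\le-cN\eta$.
\end{lemma}

\begin{proof}
By \eqref{eq:outer}, the range $|t|>t_0$ contributes $o(N\eta)$. For $|t|\le t_0$, Equation~\eqref{eq:central} gives $e^{D(z)}-1=\lambda D(z)(1+o(1))$, where $\lambda:=\int_0^1e^{aD(\tau)}da\asymp1$. With $\rho=\omega+|t|$, Lemma~\ref{lem:exp}(ii) yields
\[
\frac{M(z)-M_0(z)}{1-e^{-z}}=\lambda NB^2\delta\,e^{-B_*^2t^2/2}\Big(\frac{z^2}6-\beta z+o(\rho^2)\Big).
\]
We integrate and use $\tau=x/B+o(\omega)$ and $\beta=x/(2B)+o(\omega)$:
\[
\Omega_1=\frac{\lambda NB\delta}{\sqrt{2\pi}}\Big(\frac{\tau^2}6-\beta\tau-\frac1{6B^2}\Big)+o(N\eta)
=-\frac{\lambda N\delta\,(2x^2+1)}{6\sqrt{2\pi}\,B}+o(N\eta).
\]
The result follows since $\delta(2x^2+1)/B\ge\eta/2$.
\end{proof}

\subsection{Control of the term $\Omega_2$}\label{sec:O2}

\begin{lemma}\label{lem:O2}
For at least one of the two choices of $\tau$, we have $\Omega_2\le o(N\eta)$.
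\end{lemma}

\begin{proof}
We have $|J(t)|\le Ct$ on $[0,\pi]$, and $J(t)=G'(\tau)\,t\,(1+O(t))/(2\pi)$ with $G'(\tau)=1/2+o(1)$ real. By Lemmas~\ref{lem:beta} and~\ref{lem:m}(ii), $|\mathcal R|\le CN|\sin\pi\kappa|e^{-cB^2}$.

\textbf{We first compare the moduli.} Let $t_1:=C\delta\omega$, with $C$ large enough. Lemma~\ref{lem:m}(ii),(iii) gives $|m(z-2\pi i)|\le m(\tau)e^{-c\sigma^2t^2}$ on $[t_1,\pi]$. Hence
\begin{equation}\label{eq:shifted}
|M(z-2\pi i)|\le CN\ \text{ on }[0,\pi],\qquad|M(z-2\pi i)|\le CNe^{-cB^2t^2}\ \text{ on }[t_1,\pi].
\end{equation}
On $[0,t_0]$, Lemma~\ref{lem:m}(iii) and the bound on $D'$ in Lemma~\ref{lem:exp}(ii) give
\[
|M(z-2\pi i)|\le|M(z)|\exp\big(CB^2\delta t(\omega+t^2)\big).
\]
We use \eqref{eq:shifted} on $[0,t_1]$, and the inequality $a-b\le a\log(a/b)$ beyond $t_1$. This gives
\begin{equation}\label{eq:modulus}
\int_0^{t_0}|J(t)|\,\big(|M(z-2\pi i)|-|M(z)|\big)_+dt\le CN\Big(t_1^2+\frac{\delta\omega}B+\frac\delta{B^3}\Big)=o(N\eta).
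\end{equation}

\textbf{We next compute the phase.} On $(0,t_0]$, write $J(t)M(z)=a(t)e^{i\vartheta(t)}$ with $a(t)>0$. By \eqref{eq:central} and Lemma~\ref{lem:exp}(i), we have $a(t)\asymp Nte^{-B_*^2t^2/2}$ and
\begin{equation}\label{eq:phase}
\vartheta(t)=\pm B_*^2\eps t+O(t+\eta Bt+B^2t^3)=o(1),
\end{equation}
with the same sign as in $\tau=\tau_*\pm\eps$. In particular, $|\vartheta(t)|\le C(B^{-2/3}+\eta)(Bt+B^3t^3)$.

\textbf{Suppose that $\delta\ge B^{-2}$.} Then $\eta\ge B^{-3}$. By \eqref{eq:outer} and \eqref{eq:shifted}, the range $t>t_0$ and the term $\mathcal R$ contribute at most $CN(t_1^2+e^{-c\sqrt B})=o(N\eta)$. By \eqref{eq:modulus}, the range $t\le t_0$ contributes at most
\[
o(N\eta)+\int_0^{t_0}a(1-\cos\vartheta)\,dt\le o(N\eta)+CNB^{-2}(B^{-4/3}+\eta^2)=o(N\eta).
\]
Either choice of $\tau$ is suitable in this case.

\textbf{Suppose that $\delta<B^{-2}$.} Then $t_1<t_0$ and $\eta B\le1$. We have $M_0(z-2\pi i)=e^{2\pi i\kappa}M_0(z)$, and for $t\in[t_0,\pi]$ the second bound in \eqref{eq:outer} also holds at $z-2\pi i$, by the same argument. The range $t>t_0$ and the term $\mathcal R$ thus contribute at most
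\begin{equation}\label{eq:outer2}
CN\big(|\sin\pi\kappa|+B^2\delta\big)e^{-c\sqrt B}\le CN|\sin\pi\kappa|e^{-c\sqrt B}+o(N\eta).
\end{equation}

Consider $Q(z):=M(z-2\pi i)/M(z)$ on the rectangle $|\re z-\tau_*|\le\eps$, $0\le\im z\le t_0$. By Lemma~\ref{lem:m}(i), the ratio $m/m_0$ is $1+O(\mu)$ and has derivative $O(\mu)$, both at $z$ and at $z-2\pi i$. Since $n\mu=B^2\delta\le1$, we get
\begin{equation}\label{eq:Q}
Q(z)=e^{2\pi i\kappa}+O(B^2\delta),\qquad Q'(z)=O(B^2\delta).
\end{equation}
We choose the sign in $\tau=\tau_*\pm\eps$ to be that of $\im Q(\tau_*)$, with either sign if it vanishes. The range $t\le t_0$ contributes $-(L_1+L_2)/\pi$ to $\Omega_2$, where
\[
L_1:=\int_0^{t_0}a\cos\vartheta\;(1-\re Q(z))\,dt,\qquad L_2:=\int_0^{t_0}a\sin\vartheta\;\im Q(z)\,dt .
\]

For $L_1$, we have two lower bounds on $1-\re Q$, namely $-(|Q|-1)_+$ and $1-\cos2\pi\kappa-CB^2\delta$. We average them with weights $1-B^{-2}$ and $B^{-2}$. Since $\cos\vartheta>0$ and $\int_0^{t_0}a\cos\vartheta\,dt\asymp NB^{-2}$, Equation~\eqref{eq:modulus} gives
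\[
L_1\ge cNB^{-4}(1-\cos2\pi\kappa)-CN\delta B^{-2}-o(N\eta).
\]

For $L_2$, replacing $Q(z)$ by $Q(\tau_*)$ costs at most
\[
C\int_0^{t_0}a\,|\vartheta|\,B^2\delta\,(t+\eps)\,dt\le CN\delta B^{-5/3}=o(N\eta).
\]
By \eqref{eq:phase}, we have $\pm\int_0^{t_0}a\sin\vartheta\,dt\ge cNB^{-8/3}-CNB^{-3}\ge cNB^{-4}$. Our choice of sign and \eqref{eq:Q} then give
\[
L_2\ge cNB^{-4}|\im Q(\tau_*)|-o(N\eta)\ge cNB^{-4}|\sin2\pi\kappa|-CN\delta B^{-2}-o(N\eta).
\]

Finally, $1-\cos2\pi\kappa+|\sin2\pi\kappa|\ge2|\sin\pi\kappa|$ and $\delta B^{-2}=o(\eta)$. Therefore $L_1+L_2\ge cNB^{-4}|\sin\pi\kappa|-o(N\eta)$, which absorbs \eqref{eq:outer2}.
\end{proof}

\subsection{Control of the term $\Omega_3$}

The next two lemmas hold for every value of $g$.

\begin{lemma}\label{lem:O3}
The constant $\eps_0$ can be chosen so that $\Omega_3\le C\omega N\eta\,e^{-g/200}$. In particular, $\Omega_3$ is both $o(N\eta)$ and $o(N/(1+|x|))$.
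\end{lemma}

\begin{proof}
Take $\tau=\tau_*$ if $x\ge1$ and $\tau=0$ if $|x|<1$. Let $\widetilde\E$ be the expectation under the tilted law, with density $e^{\tau U}/M(\tau)$. The observations remain \iid{} under that law. Split the sample into two blocks of size at least $n/3$, and write $W=W_1+W_2$ accordingly. If $|W|\le\eps_0B^2$, then for at least one $j\in\{1,2\}$,
\[
\Delta\le\Delta_j:=3\omega\,(4W_j^2\wedge\eps_0^2B^4)/B^2 .
\]
We condition on block $j$ and apply Lemma~\ref{lem:m}(iv) to the other block:
\[
\Omega_3\le M(\tau)\sum_j\widetilde\E\Big[e^{\tau\Delta_j}(\Delta_j\wedge1)\frac{C(1+\Delta_j)}B\Big]
\le\frac{C\omega M(\tau)}{B^3}\sum_j\widetilde\E\big[W_j^2e^{\tau\Delta_j}\big].
\]
If $|x|<1$, this is at most $C\omega\delta/B$ by \eqref{eq:pearson}. That suffices, since then $N\asymp1$ and $g=o(1)$.

If $x\ge1$, we have $\tau\Delta_j\le\theta|W_j|$, where $\theta:=12\eps_0\omega^2$. When $\eps_0$ is small enough, Lemma~\ref{lem:Z} applies to $a=\tau_*$ and to every $b$ within $\theta$ of $\tau_*\beta$. It gives
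\[
\widetilde\E\big[W_j^2e^{\pm\theta W_j}\big]\le CB^2\delta x^2e^{Cn\mu\omega\theta}\le CB^2\delta x^2e^{C'\eps_0g},
\]
where $C'$ does not depend on $\eps_0$. We fix $\eps_0$ so that, in addition, $C'\eps_0\le1/200$. We conclude with $M(\tau_*)\le Ne^{-g/100}$, from Lemma~\ref{lem:exp}(ii).
\end{proof}

\subsection{Control of the term $\Omega_4$}

\begin{lemma}\label{lem:O4}
We have $\Omega_4\le C\delta N/(B^2(1+|x|))$. In particular, $\Omega_4$ is both $o(N\eta)$ and $o(N/(1+|x|))$.
\end{lemma}

\begin{proof}
If $|x|<1$, we use \eqref{eq:pearson} and Chebyshev's inequality, noting that $|u|>B$ implies $w(u)\ge B^2/4$. Now let $x\ge1$. Recall from Lemma~\ref{lem:exp}(i) that $N\ge e^{-(1/2+C\omega)x^2}$.

\textbf{Negative values of $W$.} Let $\theta:=\eps_0/8$. Since $w\ge-1/4$, we have $\E[e^{-\theta w(X)}]\le1+2\theta^2\mu$. We apply Markov's inequality to the nonnegative variable $e^{-\theta W}-1+\theta W$:
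\[
\Prob(W<-\eps_0B^2)\le\frac{e^{2\theta^2B^2\delta}-1}{e^{8\theta^2B^2}-1-8\theta^2B^2}\le C\delta e^{-cB^2}.
\]
This is small enough because $x\le\omega B$.

\textbf{Positive values of $W$.} For $j\ge0$, let $R_j^2:=(1+\eps_0)(1+\eps_0/4)^jB^2$ and
\[
\mathcal E_j:=\{S\ge xV,\ R_j^2\le B^2+W<R_{j+1}^2\}.
\]
On $\mathcal E_j$ we have $W\ge cR_j^2$. We also have $S\ge0$ and $(S+x^2)^2\ge x^2(V^2+dS)\ge x^2R_j^2$. With $a:=x/R_j$ and $b:=a^2/4$, it follows that on $\mathcal E_j$,
\[
aS-bW\ge x^2\Big(\frac34-\frac{\eps_0}{16}+\frac{B^2}{4R_j^2}-\omega\Big).
\]
Lemma~\ref{lem:Z} gives
\[
\E\big[W^2e^{aS-bW}\big]\le CB^2\delta x^2\exp\Big(x^2\Big(\frac{B^2}{2R_j^2}+C\omega\Big)\Big).
\]
Since $B^2/R_j^2\le1-\eps_0/2$, Markov's inequality yields
\[
\Prob(\mathcal E_j)\le CR_j^{-4}B^2\delta x^2e^{-(1/2+\eps_0/16-C\omega)x^2}\le CR_j^{-4}B^2\delta N/x .
\]
Summing over $j$ completes the proof.
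\end{proof}

\section{Technical lemmas}\label{app:C}

This appendix uses only the notation of Section~\ref{sec:outline}.

\subsection{Comparison of expectations under $P$ and $P_K$}

The following lemma is the reason why all errors are proportional to $\delta$. It rests on Hermite interpolation at the support of the extremal law, a classical device in moment problems.

\begin{lemma}\label{lem:hermite}
Let $R\ge2$ and let $h:\Rb\to\mathbb C$ be measurable, and of class $C^4$ on $[-R,R]$. Suppose that $|h^{(j)}|\le AR^{4-j}$ on that interval for $0\le j\le4$, and that $|h(u)|\le Au^4$ outside it. Then
\[
\E[h(X)]-\E_0[h(X)]=\mu h'''(0)/6+O(A\mu)=O(AR\mu).
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the cubic polynomial that agrees with $h$ and $h'$ at $q$ and $-p$. On $[-R,R]$, the interpolation error satisfies $|h-\Pi|\le Aw^2/24$. Outside, Newton's formula gives $|\Pi(u)|\le CAu^4$, and $u^4\le16w(u)^2$. By \eqref{eq:pearson}, $\E[(h-\Pi)(X)]=O(A\mu)$, while $\E_0[(h-\Pi)(X)]=0$. The two laws have the same first two moments, so $\E[\Pi(X)]-\E_0[\Pi(X)]$ is $\mu$ times the leading coefficient of $\Pi$. That coefficient is an average of $h'''/6$ over $[-p,q]$, hence equals $h'''(0)/6+O(A)$.
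\end{proof}

\begin{lemma}\label{lem:Z}
Let $0<a\le2\omega$, $a^2/4\le b\le a^2$ and $Z:=\E[e^{aX-bw(X)}]$. Then
\[
\log Z=\sigma^2a^2/2+O(\sigma^2a^3),\qquad\partial_b\log Z=O(\mu a).
\]
If $S'$ and $W'$ are the sums of $X_i$ and of $w(X_i)$ over $k\le n$ indices, then
\[
\E\big[W'^2e^{aS'-bW'}\big]\le CZ^kB^2\delta\,(1+B^2a^2).
\]
\end{lemma}

\begin{proof}
The function $h(u):=e^{au-bw(u)}$ is bounded by an absolute constant. We apply Lemma~\ref{lem:hermite} with $R=1/a$, to $h$ with $A=Ca^4$ and to $wh$ with $A=Ca^2$. This gives $Z=m_0(a)+O(\mu a^3)$ and $\E[(wh)(X)]=O(\mu a)$, which prove the first two claims. Moreover $\E[(w^2h)(X)]=O(\mu)$ by \eqref{eq:pearson}. Expanding $W'^2$ bounds the last expectation by $CZ^k(k\mu+k^2\mu^2a^2)$, and $k\mu\le B^2\delta\le2B^2$.
\end{proof}

\subsection{Control of the Laplace transform of one summand}

Part (iii) below says that, up to a small error, $P_K$ has the largest transform on the second half of its period. The convexity argument in its proof goes back to Prawitz \cite{Pra73}.

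\begin{lemma}\label{lem:m}
Let $\tau$ be admissible, $z=\tau+it$ and $\rho:=\omega+|t|$.
\begin{enumerate}
\item[(i)] If $|t|\le2\pi$, then $m(z)-m_0(z)=\mu z\,(z^2/6-\beta z+O(\rho^3))$ and $m'(z)-m_0'(z)=O(\mu\rho^2)$.
\item[(ii)] If $|t|\le\pi$, then $|m(z)|\le m(\tau)e^{-c\sigma^2t^2}$.
\item[(iii)] If $0\le t\le\pi$, then $|m(z-2\pi i)/m(\tau)|^2\le|m_0(z)/m_0(\tau)|^2+C\mu\omega t$.
\item[(iv)] Under the tilted law, a sum of at least $n/3$ of the $\xi(X_i)$ has variance $\asymp B^2$ and is within Kolmogorov distance $C/B$ of the Gaussian law with the same mean and variance. In particular, it falls in any given interval of length $l$ with probability at most $C(1+l)/B$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{We first prove (i).} Let $R:=\max(2,1/\rho)$, which is at most $B$. On $[-R,R]$, the function $\xi$ is a quadratic polynomial with $|\xi|\le C/\rho$, $|\xi'|\le C$ and $|\xi''|\le C\rho$. Together with \eqref{eq:xi}, this shows that both $h:=(e^{z\xi}-1)/z$ and $\xi e^{z\xi}$ satisfy the hypotheses of Lemma~\ref{lem:hermite} with $A=C\rho^3$. It remains to note that $h'''(0)=z^2-6\beta z+O(\rho^3)$. In particular, $m(\tau)=m_0(\tau)+O(\mu\omega^3)=1+o(1)$.

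\textbf{We now prepare the proof of (ii) and (iii).} Let $X'$ be an independent copy of $X$ and $Y:=X-X'$. Then
\begin{equation}\label{eq:Y}
\E[Y^2]=2\sigma^2,\qquad\E[Y^4]=2\E[X^4]+6\sigma^4\le2\sigma^2 .
\end{equation}
For an even function $\ell$, define
\[
L(\ell):=\E\big[e^{\tau(\xi(X)+\xi(X'))}\,\ell(\xi(X)-\xi(X'))\big],
\]
and let $L_0(\ell)$ be the same quantity under $P_K$. For $\ell(u)=1-\cos\theta u$, we have $L(\ell)=m(\tau)^2-|m(\tau\pm i\theta)|^2$. Let $\|\ell\|$ be the sum of the uniform norms of $\ell$ and of its first five derivatives. We claim that
\begin{equation}\label{eq:L}
L(\ell)-L_0(\ell)=\E[\ell(Y)]-\E_0[\ell(Y)]+O(\mu\omega\|\ell\|).
\end{equation}
Indeed, consider the symmetric function
\[
k(u,u'):=e^{\tau(\xi(u)+\xi(u'))}\ell(\xi(u)-\xi(u'))-\ell(u-u').
\]
By \eqref{eq:xi}, it is bounded by $C\omega\|\ell\|(1+u^2+u'^2)$. For $|u|\le2$, we have $\xi'(u)=1+O(\omega)$ and $\xi''(u)=O(\omega)$, so its first four derivatives in $u$ obey the same bound. We apply Lemma~\ref{lem:hermite} with $R=2$ in each variable in turn and obtain \eqref{eq:L}.

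Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-3/2,3/2]$ and supported in $[-7/4,7/4]$.

\textbf{Proof of (ii).} Let $\ell(u):=u^2\chi(u)$. For $|t|\le\pi$, we have $1-\cos tu\ge ct^2\ell(u)$. By \eqref{eq:Y}, $\E[\ell(Y)]\ge\E[Y^2]-\frac49\E[Y^4]\ge\frac{10}9\sigma^2$. Also $L_0(\ell)=2\sigma^2e^{-\tau d}$ and $\E_0[\ell(Y)]=2\sigma^2$. Hence $L(\ell)\ge\sigma^2$ by \eqref{eq:L}, and (ii) follows.

\textbf{Proof of (iii).} Let $\theta:=2\pi-t$. The function
\[
a\mapsto\frac{1-\cos\sqrt a}a=\frac12\prod_{j\ge1}\Big(1-\frac a{4\pi^2j^2}\Big)^2
\]
is convex and nonincreasing on $[0,4\pi^2]$, as a product of nonnegative functions with these two properties. It vanishes at $4\pi^2$ and is nonnegative beyond. It therefore lies above its tangent at $\theta^2$ on the whole half-line. Taking $a=\theta^2u^2$, we get
\[
1-\cos\theta u\ge\psi(u):=u^2\big(1-\cos\theta-b\,(u^2-1)\big),\qquad b:=1-\cos\theta-\frac\theta2\sin\theta .
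\]
Here $0\le1-\cos\theta\le b\le Ct$, so $\psi(u)\le0$ when $u^2\ge2$. Thus $\ell:=\chi\psi$ satisfies $\psi(u)\le\ell(u)\le1-\cos\theta u$ and $\|\ell\|\le Ct$. By \eqref{eq:Y},
\[
\E[\ell(Y)]\ge\E[\psi(Y)]\ge2\sigma^2(1-\cos\theta)=\E_0[\ell(Y)].
\]
Equation~\eqref{eq:L} now gives
\[
m(\tau)^2-|m(z-2\pi i)|^2\ge L(\ell)\ge L_0(\ell)-C\mu\omega t .
\]
Since $\ell(u)=1-\cos tu$ for $u\in\{-1,0,1\}$, we have $L_0(\ell)=m_0(\tau)^2-|m_0(z)|^2=O(t)$. We divide by $m(\tau)^2=m_0(\tau)^2+O(\mu\omega^3)$ and obtain (iii).

\textbf{We finally prove (iv).} Letting $t\to0$ in (ii) shows that the tilted variance of $\xi(X)$ is at least $c\sigma^2$. For $j\in\{2,3\}$, we have
\[
|\xi(u)|^je^{\tau\xi(u)}\le C(|u|+\sigma^2)^j .
\]
This is clear if $|x|<1$ or $|u|\le1/\omega$. Otherwise $|\tau|\ge\omega/4$, and the left-hand side is at most $C|\tau|^{-j}\le C|u|^j$. As $\E[|X|^3]\le\sigma^2$, the second and third absolute moments of $\xi(X)$ under the tilted law are at most $C\sigma^2$. The classical Berry-Esseen inequality gives (iv).
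\end{proof}

\subsection{Expansions at the saddle point and order of the tails}

\begin{lemma}\label{lem:exp}
(i) We have $(\log M_0)'(\tau_*)=0$ and $B_*^2:=(\log M_0)''(\tau_*)=B^2(1+O(\omega))$. Moreover $(\log M_0)'''=O(B^2)$ on $|z|\le1$, and $\log N=-x^2/2+O(\omega x^2)$.

(ii) Let $\tau$ be admissible, $|t|\le B^{-3/4}$ and $\rho=\omega+|t|$. Then $M(z)=M_0(z)e^{D(z)}$, where
\[
D(z)=B^2\delta\,z\,\big(z^2/6-\beta z+O(\rho^3)\big),\qquad D'(z)=O(B^2\delta\rho^2).
\]
In particular, $D(\tau)=O(g)$, and $-\sign(x)D(\tau)\ge g/100$ if $|x|\ge1$.
\end{lemma}

\begin{proof}
For (i), we have $(\log M_0)'(z)=npe^z/(q+pe^z)-\kappa$, which vanishes at $\tau_*$, and $(\log M_0)''(z)=B^2e^z/(q+pe^z)^2$. The claims follow by Taylor expansion at $0$, using $s=xB(1+O(\omega))$ and $\tau_*=(x/B)(1+O(\omega))$.

For (ii), we set $D:=n\log(m/m_0)$ and use Lemma~\ref{lem:m}(i), together with $m_0(z)=1+O(\rho^2)$ and $m_0'(z)=O(\rho)$. If $|x|\ge1$, write $\tau=ax/B$ with $1/2\le a\le2$. Then
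\[
D(\tau)=-\frac{\delta x^3}B\,\frac{a^2(3-a)}6+O(g\omega).
\]
We conclude with $a^2(3-a)/6\ge5/48$ and $\delta|x|^3/B\ge g/8$.
\end{proof}

\begin{lemma}\label{lem:tails}
Let $|x|\ge1$ and $U^*:=\sign(x)\,U$.
\begin{enumerate}
\item[(i)] For every admissible $\tau$, $\Prob(U^*\ge-1)\le CM(\tau)/|x|$.
\item[(ii)] For some admissible $\tau$, $\Prob(U^*>1)\ge cM(\tau)/|x|$.
\item[(iii)] $H\asymp N/x$ if $x\ge1$, and $1-H\asymp N/|x|$ if $x\le-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we write the probability as $M(\tau)\,\widetilde\E[e^{-|\tau|U^*}\Ind\{U^*\ge-1\}]$. Summing over unit intervals with Lemma~\ref{lem:m}(iv) bounds it by $CM(\tau)/(|\tau|B)$.

For (ii), Lemma~\ref{lem:exp} shows that $\log M_0$ exceeds $\log N$ by at least $cx^2$ at both ends of the admissible interval, while $D=O(g)=o(x^2)$ on it. Hence $M$ has a minimum at an interior point $\tau$, and $U$ is centered under the corresponding tilted law. By Lemma~\ref{lem:m}(iv), the event $\{1<U^*\le1+1/|\tau|\}$ has tilted probability at least $c/|x|-C/B$, which is at least $c/(2|x|)$. On this event, $e^{-|\tau|U^*}\ge c$. This proves (ii).

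For (iii), recall that $I_p(\kappa,n-\kappa+1)$ decreases in $\kappa$ and is a binomial tail at the integers. Under $P_K$, the variable $U+\kappa$ is binomial $(n,p)$, so that $\Prob(U>1)\le H\le\Prob(U\ge-1)$. It remains to apply (i) and (ii) to $P_K$, with $\tau=\tau_*$.
\end{proof}

\end{document}
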